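\documentclass[11pt,letterpaper]{article}
\usepackage[hscale=0.75,vscale=0.8]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\gap}{\operatorname{gap}}

\title{Explicit Regularization Seen from the Solution:\\ Short Proofs for Mirror Descent and Dual Coordinate Ascent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the guarantees of Raj and Bach for explicitly regularized interpolation. We move the origin to the solution. The conjugate of the regularizer then equals the Bregman divergence to be bounded, and the support functions of the constraints are non-negative, which already shows that the dual gap dominates the divergence. One inequality for a projection step then gives the rates of stochastic mirror descent, of dual coordinate ascent, and of its accelerated version. No convergence theorem is imported. In the accelerated case the non-smooth term is discarded by its sign, so the primal rate does not need the usual convex-combination argument. The accelerated bound printed in the original paper omits a factor: we give a counterexample, the corrected bound, and a change of one initial parameter under which the printed primal bound holds.
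\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training data in many ways. \citet{RB} select one fit explicitly, by minimizing a strongly convex regularizer $\psi$ over all interpolators, and compute the minimizer $\theta^\star$ by Dykstra-style dual algorithms. Their central result, Proposition~1, bounds the Bregman divergence to $\theta^\star$ by the dual gap. Combining it with two theorems from the coordinate descent literature, they state an $O(1/t)$ rate and an accelerated $O(1/t^2)$ rate, their Eqs.~(5) and~(8). Their Theorem~1, proved by a separate argument, is an $O(1/t)$ rate for stochastic mirror descent.\footnote{All numbering, and all remarks on printed statements, refer to the arXiv version of March 2020.}

We ask how much of this analysis remains once the coordinates are chosen so that $\theta^\star=0$ and $\psi(\theta^\star)=0$. The dual gap then splits as
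\[
\text{dual gap}\;=\;\underbrace{\text{smooth part}}_{=\ \text{divergence to }\theta^\star}\;+\;\underbrace{\text{non-smooth part}}_{\geqslant\,0},
\]
so the divergence can be followed directly along the iterations. This gives the following results:
\begin{itemize}
\item[(a)] Their Proposition~1 reduces to the fact that a set containing the origin has a non-negative support function.
\item[(b)] Their Theorem~1 is the simplest case of a one-step inequality with a three-line proof. We reach the stated constant, whereas the original proof ends with twice that constant.
\item[(c)] The same inequality replaces both imported coordinate descent theorems. It gives their Eq.~(5) as printed, and it makes the accelerated primal rate as easy to prove for general convex sets as for linear equations.
\item[(d)] Their Eq.~(8) is false as printed. We prove it with the missing factor, and show that changing the initial momentum parameter removes the affected term from the primal bound.
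\end{itemize}

\subsection{Related work}

\paragraph{Dual gaps and Bregman divergences.} Bounds on the squared primal distance by the dual gap appear in \citet{BT} and \citet{NF}. The shortest Bregman version we know is Lemma~3.1 of \citet{TNL}. It treats linear equations, for which the dual has no non-smooth part. Their argument, that of \citet{RB} and ours all rest on the Fenchel--Young equality, as do the Prager--Synge identities discussed by \citet{GO}. The splitting above is therefore not new; the translation removes the computation behind it.

\paragraph{Mirror descent in the interpolation regime.} \citet{VBS} treat the Euclidean case. \citet{RB} and \citet{DLLM} treat general mirror maps through the three-point identity for Bregman divergences. Closest to our proof is that of \citet[Theorem~2.8]{LSW}, who obtain the same one-step decrease from the smoothness of $\psi^*$, with strong convexity measured in the $\ell_2$-norm. Here that decrease needs no argument of its own.

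\paragraph{Coordinate descent.} The accelerated scheme is that of \citet{FR} and \citet{LLX}, following \citet{N12}. To control the non-smooth term, both papers show by induction that the output is a convex combination of past auxiliary iterates, and carry a corresponding upper estimate of the objective through the proof. This restricts the initial momentum parameter to at most $1/n$, while smooth problems allow the value $1$ \citep{QR}. We eliminate this step for the primal rate. Our Lemma~\ref{lem:step} is a block form of the usual proximal gradient inequality \citep[see, e.g.,][]{Tseng}, and the non-accelerated potential is that of \citet{LX}.

\paragraph{Dykstra and primal-dual algorithms.} \citet{Pang} places the solution at the origin in his study of Euclidean Dykstra iterations. \citet{CERS} use non-negative dual terms centered at a saddle point to analyze a different algorithm, the stochastic primal-dual hybrid gradient method. Our contribution is to apply these two devices to the present problem, where they reduce four separate arguments to one lemma.

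\section{Algorithms for Finite Data, Seen from the Solution}

The problem is
\begin{equation}\label{eq:primal}
\min_{\theta\in\R^d}\ \psi(\theta)\quad\text{subject to}\quad x_i^\top\theta\in\Y_i,\quad i=1,\dots,n,
\end{equation}
under the following assumptions:
\begin{itemize}
\item Regularizer: $\psi:\R^d\to\R\cup\{+\infty\}$ is closed and $\mu$-strongly convex for a norm $\|\cdot\|$, whose dual norm is $\|\cdot\|_\star$. It need not be differentiable.
\item Data: $x_i\in\R^{d\times k}$, and $\Y_i\subset\R^k$ is closed and convex. We fix positive numbers $L_i\geqslant\frac1\mu\sup_{\|a\|_2=1}\|x_ia\|_\star^2$ and set $L=\max_iL_i$.
\item Interpolation: some feasible point has $\psi<\infty$, so that \eqref{eq:primal} has a unique solution $\theta^\star$.
\end{itemize}
We write $\sigma_i(a)=\sup_{y\in\Y_i}a^\top y$ for the support function, and $\rho_i(v)=v-\Pi_{\Y_i}(v)$ for the residual of the Euclidean projection. The indices $i(1),i(2),\dots$ are independent and uniform in $\{1,\dots,n\}$.

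The conjugate $\psi^*(u)=\max_\eta\{u^\top\eta-\psi(\eta)\}$ is convex and differentiable, and the unique maximizer is $\theta=\nabla\psi^*(u)$. Strong convexity gives $u^\top\eta-\psi(\eta)\leqslant\psi^*(u)-\frac\mu2\|\eta-\theta\|^2$. Adding $v^\top\eta$ and maximizing over $\eta$ gives the standard bound
\begin{equation}\label{eq:smooth}
\psi^*(u+v)\leqslant\psi^*(u)+v^\top\theta+\tfrac1{2\mu}\|v\|_\star^2 .
\end{equation}
The Bregman divergence is $D_\psi(\eta,\theta)=\psi(\eta)-\psi(\theta)-u^\top(\eta-\theta)$. The subgradient $u$ equals $\psi'(\theta)$ when $\psi$ is differentiable at $\theta$.

\subsection{From the dual gap to the primal divergence}

For $\alpha=(\alpha_1,\dots,\alpha_n)\in\R^{n\times k}$, let
\[
u(\alpha)=-\frac1n\sum_{i=1}^nx_i\alpha_i,\qquad
\theta(\alpha)=\nabla\psi^*(u(\alpha)),\qquad
H(\alpha)=\psi^*(u(\alpha)),\qquad
S(\alpha)=\frac1n\sum_{i=1}^n\sigma_i(\alpha_i).
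\]
The dual objective is $G=-H-S$. Like \citet{RB}, we assume that it has a maximizer $\alpha^\star$ (Theorem~\ref{thm:smd} does not need this), and set $\gap(\alpha)=G(\alpha^\star)-G(\alpha)$. Strong duality, $G(\alpha^\star)=\psi(\theta^\star)$, is part of their set-up; Appendix~\ref{app:duality} proves it for completeness.

\paragraph{Centering.} Replace $\psi$ by $\psi(\theta^\star+\cdot)-\psi(\theta^\star)$ and $\Y_i$ by $\Y_i-x_i^\top\theta^\star$. Every point $\nabla\psi^*(u)$ moves by $-\theta^\star$, so divergences are unchanged, as are the residuals $\rho_i(x_i^\top\theta+v)$ that drive the algorithms below. The linear terms added to $H$ and $S$ cancel, so the gap is unchanged too. We may therefore assume in the proofs that $\theta^\star=0$ and $\psi(0)=0$, and hence that $0\in\Y_i$. Directly from the definitions, for $\theta=\nabla\psi^*(u)$,
\begin{equation}\label{eq:center}
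D_\psi(\theta^\star,\theta)=u^\top\theta-\psi(\theta)=\psi^*(u)\geqslant0,
\qquad\text{and}\qquad \sigma_i\geqslant0 .
\end{equation}

\begin{proposition}[Proposition~1 of \citealp{RB}]\label{prop:gap}
For every $\alpha\in\R^{n\times k}$, $D_\psi(\theta^\star,\theta(\alpha))\leqslant\gap(\alpha)$.
\end{proposition}
\begin{proof}
After centering, $G(\alpha^\star)=0$, so $\gap(\alpha)=H(\alpha)+S(\alpha)\geqslant H(\alpha)=D_\psi(\theta^\star,\theta(\alpha))$.
\end{proof}

\subsection{One projection step}

All three algorithms repeat the same step, with different choices of $\gamma$ and of the Dykstra correction~$a$.

\begin{lemma}\label{lem:step}
Fix an index $i$, $\gamma>0$, $u\in\R^d$ and $a\in\R^k$. Let $\hat y=x_i^\top\nabla\psi^*(u)$ and
\begin{equation}\label{eq:step}
a^+=\frac{\rho_i(\hat y+\gamma L_ia)}{\gamma L_i},\qquad u^+=u-\gamma x_i(a^+-a).
\end{equation}
Then $\sigma_i(a^+)$ is finite and, for every $b\in\R^k$,
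\[
\psi^*(u^+)+\gamma\sigma_i(a^+)+\tfrac{\gamma^2L_i}2\|a^+-b\|_2^2
\ \leqslant\
\psi^*(u)+\gamma\sigma_i(b)+\tfrac{\gamma^2L_i}2\|a-b\|_2^2+\gamma(a-b)^\top\hat y .
\]
\end{lemma}
\begin{proof}
Let $\delta=a^+-a$. The projection of $\hat y+\gamma L_ia$ on $\Y_i$ is $y=\hat y-\gamma L_i\delta$, and $a^+$ is an outer normal to $\Y_i$ at $y$. Thus $\sigma_i(a^+)=y^\top a^+$, while $\sigma_i(b)\geqslant y^\top b$. Now add the following lines, the first of which comes from \eqref{eq:smooth}:
\begin{align*}
\psi^*(u^+)-\psi^*(u)&\leqslant-\gamma\delta^\top\hat y+\tfrac{\gamma^2L_i}2\|\delta\|_2^2,\\
\gamma\sigma_i(a^+)-\gamma\sigma_i(b)&\leqslant\gamma(a^+-b)^\top\hat y-\gamma^2L_i(a^+-b)^\top\delta,\\
\tfrac{\gamma^2L_i}2\big(\|a^+-b\|_2^2-\|a-b\|_2^2\big)&=\gamma^2L_i(a^+-b)^\top\delta-\tfrac{\gamma^2L_i}2\|\delta\|_2^2.\qedhere
\end{align*}
\end{proof}

\subsection{Primal mirror descent}

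Let $f_i(\theta)=\frac12d(x_i^\top\theta,\Y_i)^2=\frac12\|\rho_i(x_i^\top\theta)\|_2^2$ and $F=\frac1n\sum_if_i$. Stochastic mirror descent on $F$ with step-size $1/L$ is
\begin{equation}\label{eq:smd}
u^{(t)}=u^{(t-1)}-\tfrac1L\,x_{i(t)}\,\rho_{i(t)}\big(x_{i(t)}^\top\theta^{(t-1)}\big),\qquad\theta^{(t)}=\nabla\psi^*(u^{(t)}).
\end{equation}

\begin{theorem}[Theorem~1 of \citealp{RB}]\label{thm:smd}
For every $u^{(0)}$ and $t\geqslant1$, the average $\bar\theta^{(t)}=\frac1t\sum_{s=0}^{t-1}\theta^{(s)}$ satisfies
\[
0\leqslant\E\big[F(\bar\theta^{(t)})\big]\leqslant\frac Lt\,D_\psi(\theta^\star,\theta^{(0)}).
\]
For $u^{(0)}=0$ the right-hand side is $\frac Lt(\psi(\theta^\star)-\min\psi)$, which is at most $\frac Lt\psi(\theta^\star)$ when $\psi\geqslant0$.
\end{theorem}
\begin{proof}
Center the problem. Lemma~\ref{lem:step} with $a=b=0$, $\gamma=1$ and $L$ in place of $L_i$ reads
\[
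\psi^*(u^{(s)})+\tfrac1Lf_{i(s)}(\theta^{(s-1)})\leqslant\psi^*(u^{(s-1)}).
\]
Summing and using \eqref{eq:center} gives $\sum_{s=1}^tf_{i(s)}(\theta^{(s-1)})\leqslant LD_\psi(\theta^\star,\theta^{(0)})$. Take expectations and use the convexity of $F$.
\end{proof}

The original statement leaves the starting point and the normalization of $\psi$ implicit. Some normalization is necessary, since adding a constant to $\psi$ does not change the iterates. We have also corrected the sign in their Eq.~(10), so that the step descends. The summed inequality holds for every sequence of indices, so the proof applies equally when $F$ is an expectation under any other sampling distribution.

\subsection{Randomized coordinate ascent}

We treat the plain and accelerated methods together. Start from $\alpha^{(0)}=z^{(0)}=0$. At step $t\geqslant1$, with $i=i(t)$ and a parameter $\gamma=\gamma_t\in(0,1]$, the current pair $(\alpha,z)$ is replaced by $(\alpha^+,z^+)$, where
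\begin{equation}\label{eq:scheme}
w=(1-\gamma)\alpha+\gamma z,\qquad
z_i^+=\frac{\rho_i\big(x_i^\top\theta(w)+\gamma L_iz_i\big)}{\gamma L_i},\qquad
\alpha^+=w+n\gamma(z^+-z),
\end{equation}
and $z_j^+=z_j$ for $j\neq i$. This is the step \eqref{eq:step} with $u=u(w)$, $a=z_i$ and $u^+=u(\alpha^+)$.

Center the problem, and let $V(z)=\frac12\sum_jL_j\|z_j-\alpha_j^\star\|_2^2$. The gap is a sum of non-negative terms and vanishes at $\alpha^\star$, so $H(\alpha^\star)=0$ and $\sigma_i(\alpha_i^\star)=0$ for all $i$. Apply Lemma~\ref{lem:step} with $b=\alpha_i^\star$ and average over $i$, given the past. Since $\nabla_iH(w)=-\frac1nx_i^\top\theta(w)$, we obtain
\begin{align}
\E_i\big[H(\alpha^+)+\gamma\sigma_i(z_i^+)+\gamma^2V(z^+)\big]-\gamma^2V(z)
&\leqslant H(w)+\gamma\langle\nabla H(w),\alpha^\star-z\rangle\notag\\
&\leqslant H\big((1-\gamma)\alpha+\gamma\alpha^\star\big)\ \leqslant\ (1-\gamma)H(\alpha).\label{eq:master}
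\end{align}
The last two inequalities use the convexity of $H$ and $w+\gamma(\alpha^\star-z)=(1-\gamma)\alpha+\gamma\alpha^\star$.

For constant $\gamma_t=1/n$ we have $\alpha=z=w$ throughout, and \eqref{eq:scheme} is Algorithm~1 of \citet{RB}.

\begin{theorem}\label{thm:rcd}
Let $\gamma_t=1/n$ and $C=n(n-1)\gap(0)+\frac12\sum_iL_i\|\alpha_i^\star\|_2^2$. For $t\geqslant1$,
\[
\E\big[D_\psi(\theta^\star,\theta(\alpha^{(t)}))\big]\leqslant\E\big[\gap(\alpha^{(t)})\big]\leqslant\frac{C}{n(t+n-1)} .
\]
\end{theorem}
\begin{proof}
Let $g_t=\E[\gap(\alpha^{(t)})]$ and $v_t=\E[V(\alpha^{(t)})]/n^2$. Lemma~\ref{lem:step} with $b=a$ shows that no step increases the gap. The blocks $j\neq i$ contribute $(1-\frac1n)S(\alpha)$ on average to $S(\alpha^+)$. Adding this to \eqref{eq:master} gives $g_s+v_s\leqslant(1-\frac1n)g_{s-1}+v_{s-1}$. Summing over $s\leqslant t$,
\[
\Big(1+\frac{t-1}n\Big)g_t\leqslant g_t+\frac1n\sum_{s=1}^{t-1}g_s\leqslant\Big(1-\frac1n\Big)g_0+v_0=\frac C{n^2}.\qedhere
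\]
\end{proof}

Let $\mathcal R$ be the supremum of the Euclidean distances between a dual maximizer and a point of $\{G\geqslant G(0)\}$. Appendix~\ref{app:constant} shows that $C\leqslant L\mathcal R^2$. Theorem~\ref{thm:rcd} therefore implies the bound $L\max\{\|\alpha^\star\|_2^2,\mathcal R^2\}/(nt)$ of their Eq.~(5).

\paragraph{Least-squares.} When the sets $\Y_i$ are singletons, $u^+$ in \eqref{eq:step} depends on neither $a$ nor $\gamma$. With $L_i=L$ and $u^{(0)}=0$, Theorem~\ref{thm:rcd} then also bounds the last iterate of \eqref{eq:smd}. This recovers their Lemma~2.

\subsection{Accelerated coordinate ascent}

Now take $\gamma_t=1/\lambda_t$, where $\lambda_1\geqslant1$ and $\lambda_{t+1}=\frac12+(\frac14+\lambda_t^2)^{1/2}$. Then
\begin{equation}\label{eq:lambda}
\lambda_{t+1}(\lambda_{t+1}-1)=\lambda_t^2,\qquad\lambda_t+\tfrac12\leqslant\lambda_{t+1}\leqslant\lambda_t+1 .
\end{equation}
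Algorithm~2 of \citet{RB} is the case $\lambda_1=n$, written for half-spaces. Its sequences $(v,z,\alpha)$ are our $(\alpha,w,z)$ multiplied by $-1/n$, which is the scaling of their Appendix~B.1.

\begin{theorem}\label{thm:acc}
For every $\lambda_1\geqslant1$ and $t\geqslant1$,
\begin{equation}\label{eq:acc}
\E\big[D_\psi(\theta^\star,\theta(\alpha^{(t)}))\big]\leqslant
\frac{4\lambda_1(\lambda_1-1)\gap(0)+2\sum_iL_i\|\alpha_i^\star\|_2^2}{(t+2\lambda_1-1)^2}.
\end{equation}
\end{theorem}
\begin{proof}
Multiply \eqref{eq:master} at step $s$ by $\lambda_s^2$, take expectations and sum. By \eqref{eq:lambda} the sum telescopes:
\begin{equation}\label{eq:telescope}
\lambda_t^2\,\E\big[H(\alpha^{(t)})\big]+\sum_{s=1}^t\lambda_s\,\E\big[\sigma_{i(s)}(z^{(s)}_{i(s)})\big]\leqslant\lambda_1(\lambda_1-1)H(0)+V(0).
\end{equation}
Discard the support functions, which are non-negative, and use $H(0)=\gap(0)$ and $\lambda_t\geqslant\lambda_1+\frac{t-1}2$.
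\end{proof}

The proof never evaluates $S$ at $\alpha^{(t)}$, and does not even need it to be finite there. This is why no convex-combination argument appears and why $\lambda_1$ is unrestricted. For $\lambda_1\geqslant n$, the discarded sum dominates $\lambda_t^2\,\E[S(\alpha^{(t)})]$, so the right-hand side of \eqref{eq:acc} also bounds $\E[\gap(\alpha^{(t)})]$ (Appendix~\ref{app:gap}).

\paragraph{Comparison with the printed rate.} Eq.~(8) of \citet{RB} bounds both the expected divergence and the expected gap by
\begin{equation}\label{eq:printed}
\frac{4\gap(0)+2L\|\alpha^\star\|_2^2}{t^2}.
\end{equation}
For their choice $\lambda_1=n$, both bounds fail (Appendix~\ref{app:counter}). Both hold once $\gap(0)$ is multiplied by $n(n-1)$, which agrees with the constant of \citet{FR}. For $\lambda_1=1$, Theorem~\ref{thm:acc} gives
\begin{equation}\label{eq:clean}
\E\big[D_\psi(\theta^\star,\theta(\alpha^{(t)}))\big]\leqslant\frac{2L\|\alpha^\star\|_2^2}{(t+1)^2},
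\end{equation}
which is at most \eqref{eq:printed}. We claim no bound on the gap for this choice.

\section{$\ell_p$-perceptrons}

Take $k=1$, $\Y_i=[1,\infty)$ and $\psi=\frac12\|\cdot\|_p^2$ with $p\in(1,2]$, with the labels absorbed into the $x_i$. Then $\mu=p-1$ for the $\ell_p$-norm \citep{BCL}, and we may take $L_i=R^2/(p-1)$, where $R=\max_i\|x_i\|_q$ and $1/p+1/q=1$. A dual maximizer exists because $\psi$ is finite and the constraints are affine and feasible.

\begin{corollary}
Run the accelerated scheme with $\lambda_1=1$, and let $\theta_t=\theta(\alpha^{(t)})$. For $t\geqslant1$,
\[
\mathbb P\big(\exists i:\ x_i^\top\theta_t\leqslant0\big)\leqslant R^2\,\E\big[\|\theta_t-\theta^\star\|_p^2\big]\leqslant\bigg(\frac{2R^2\|\alpha^\star\|_2}{(p-1)(t+1)}\bigg)^2 .
\]
\end{corollary}
\begin{proof}
A mistake on $x_i$ forces $1\leqslant x_i^\top(\theta^\star-\theta_t)\leqslant R\|\theta_t-\theta^\star\|_p$, so Markov's inequality gives the first bound. The second follows from \eqref{eq:clean} and $D_\psi(\theta^\star,\theta_t)\geqslant\frac{p-1}2\|\theta_t-\theta^\star\|_p^2$.
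\end{proof}

\section{Conclusion}

With the origin at the solution, the divergence is the smooth part of the dual gap, and the three rates follow from Lemma~\ref{lem:step} with $b=0$, $b=a$ or $b=\alpha_i^\star$. The argument leaves two questions unanswered: (1) Does some method with the same cost per iteration satisfy \eqref{eq:clean} for the gap itself? (2) Can the same approach give linear rates under an error bound, still without controlling $S(\alpha^{(t)})$?

\appendix

\section{Complements on the Dual Problem}

Throughout this appendix the problem is centered.

\subsection{Strong duality}\label{app:duality}

Neither \eqref{eq:center} nor Lemma~\ref{lem:step} uses strong duality. By \eqref{eq:center}, $G\leqslant0$. For each $i$, apply the lemma with $\gamma=1/n$, $u=u(\alpha^\star)$ and $a=b=\alpha_i^\star$. Replacing this block by $a^+$ increases $G$ by at least $\frac{L_i}{2n^2}\|a^+-a\|_2^2$, so $a^+=a$ by maximality. Hence $y=\hat y$ in the proof of the lemma, that is,
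\[
x_i^\top\theta(\alpha^\star)\in\Y_i,\qquad\sigma_i(\alpha_i^\star)=(\alpha_i^\star)^\top x_i^\top\theta(\alpha^\star).
\]
Thus $\theta(\alpha^\star)$ is feasible and $S(\alpha^\star)=-u(\alpha^\star)^\top\theta(\alpha^\star)$. It follows that $G(\alpha^\star)=\psi(\theta(\alpha^\star))\geqslant\psi(\theta^\star)=0$, and so $G(\alpha^\star)=0$.

\subsection{The constant in Theorem~\ref{thm:rcd}}\label{app:constant}

We show that $C\leqslant L\mathcal R^2$. If $\alpha^\star=0$ then $C=0$. Otherwise, let $\alpha$ be obtained from $\alpha^\star$ by lengthening one non-zero block by $\tau=n\sqrt{2\gap(0)/L}$, keeping its direction. By homogeneity, $S(\alpha)=0$. The non-negative function $\psi^*$ vanishes at $u(\alpha^\star)$, so its gradient vanishes there too, and \eqref{eq:smooth} gives
\[
\gap(\alpha)=H(\alpha)\leqslant\frac{L\tau^2}{2n^2}=\gap(0).
\]
Therefore $\tau\leqslant\mathcal R$, that is, $n^2\gap(0)\leqslant\frac L2\mathcal R^2$. Since also $\|\alpha^\star\|_2\leqslant\mathcal R$, the claim follows.

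\subsection{The accelerated gap for $\lambda_1\geqslant n$}\label{app:gap}

This is the only place where we use the idea of \citet{FR} of expanding the output over past iterates. By \eqref{eq:scheme}, $\alpha^+=(1-\gamma)\alpha+\gamma(nz^+-(n-1)z)$. With \eqref{eq:lambda} and $\alpha^{(0)}=0$, this gives
\[
\lambda_t^2\alpha^{(t)}=\sum_{s=1}^t\lambda_s\big(nz^{(s)}-(n-1)z^{(s-1)}\big).
\]
Here $z^{(0)}=0$, the coefficient of $z^{(t)}$ is $n\lambda_t$, and for $1\leqslant s<t$ that of $z^{(s)}$ is $n\lambda_s-(n-1)\lambda_{s+1}\geqslant\lambda_s-(n-1)>0$. The function $S$ is sublinear, with $S(0)=0$, and each $S(z^{(s)})$ is finite by Lemma~\ref{lem:step}. Hence
\[
\lambda_t^2S(\alpha^{(t)})\leqslant\sum_{s=1}^t\lambda_s\big(nS(z^{(s)})-(n-1)S(z^{(s-1)})\big).
\]
Only block $i$ changes in a step, so $\E_i[nS(z^+)]=\E_i[\sigma_i(z_i^+)]+(n-1)S(z)$. The expectation of the last sum is therefore the sum in \eqref{eq:telescope}. The left-hand side of \eqref{eq:telescope} is thus at least $\lambda_t^2\,\E[\gap(\alpha^{(t)})]$.

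\section{A Counterexample to the Printed Accelerated Rate}\label{app:counter}

Let $e_0,\dots,e_n$ be the canonical basis of $\R^{n+1}$. Take $\psi=\frac12\|\cdot\|_2^2$, $x_i=e_0+e_i$, $\Y_i=[1,\infty)$ and $L_i=2$. The points
\[
\theta^\star=\frac1{n+1}\sum_{i=1}^nx_i,\qquad\alpha_i^\star=-\frac n{n+1}
\]
are optimal, because $x_i^\top\theta^\star=1$ for all $i$ and $G(\alpha^\star)=\psi(\theta^\star)=\frac n{2(n+1)}$. Since $G(0)=0$, we have $\gap(0)\leqslant\frac12$ and $\|\alpha^\star\|_2^2\leqslant n$. At $t=n$, the bound \eqref{eq:printed} is thus at most $(4n+2)/n^2$.

Run \eqref{eq:scheme} with $\lambda_1=n$, and let $j=i(1)$. The first step sets $\alpha_j=z_j=-n/2$. Until $j$ is drawn again, the $j$-th blocks of $\alpha$, $w$ and $z$ all keep this value. The $e_j$-coordinate of each associated primal point then equals $\frac12$, whereas that of $\theta^\star$ is $\frac1{n+1}$. With probability $(1-\frac1n)^{n-1}\geqslant\exp(-1)$, the index $j$ is not drawn in steps $2,\dots,n$. Hence
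\[
\E\big[\gap(\alpha^{(n)})\big]\geqslant\E\big[D_\psi(\theta^\star,\theta(\alpha^{(n)}))\big]\geqslant\frac{\exp(-1)}2\Big(\frac12-\frac1{n+1}\Big)^2,
\]
and the same holds with $z^{(n)}$ in place of $\alpha^{(n)}$. For $n\geqslant100$ this exceeds $0.044$, while $(4n+2)/n^2\leqslant0.0402$. The ratio of the two bounds grows linearly in $n$, so no absolute constant repairs \eqref{eq:printed} for $\lambda_1=n$.

\end{document}
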